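# Resampling NANCOVA with Many Covariates: Sharp Limits for Bootstrapping the ANOVA-Type Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thiel, Sattler, Bathke and Zimmermann proved that a bootstrap of rank transforms consistently estimates the null distribution of the ANOVA-type statistic in nonparametric analysis of covariance (NANCOVA). Their theorem treats a fixed number $d$ of covariates and hypotheses about distribution functions. We let $d$ grow with the sample size $N$ and show the following. (i) Their bootstrap is consistent for $d=o(N^{1/2})$, and for $d=o(N^{2/3})$ if mid ranks are used in a randomized trial. Both ranges are sharp. (ii) A bootstrap that recomputes the ranks reaches $d=o(N^{2/3})$ without this proviso, and also covers hypotheses about relative effects. (iii) A shifted bootstrap is consistent if $d=o(N/\sqrt\mu)$ and $d=o(N/\log N)$, where $\mu=O(d)$ is a moment parameter. (iv) At $d\asymp N/\sqrt\mu$, no estimator of the null distribution is consistent for all models. In particular, under the original distributional assumptions, $N^{2/3}$ is the exact limit over all resampling schemes.

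***Keywords:*** analysis of covariance, relative effect, rank-based, bootstrap, growing dimension

## 1 Introduction

The NANCOVA framework of Bathke and Brunner [1] adjusts relative effects for metric or ordinal covariates. Thiel et al. [13] calibrated its ANOVA-type statistic (ATS) $A_N$ by resampling rank transforms. Their main result, Theorem 3, states that the bootstrap statistic $A_N^*$ satisfies

$$\sup_x\big|P(A_N^*\le x\mid \mathbf X)-P_{\mathcal H_0}(A_N\le x)\big|\xrightarrow{P}0 \tag{1}$$

for fixed $d$. Recent work on adjusted Wilcoxon statistics and pairwise comparisons [5, 9] also keeps $d$ fixed. In small trials, however, $d/N$ is often not negligible.

More is known for means. Least squares adjustment has a bias of order $d/N$, which can be removed analytically [4, 8, 10] or by cross-fitting [15]. The result closest to ours is due to Mammen [11]: under moment conditions, the pairs bootstrap for least squares contrasts works in misspecified models with $d=o(N^{3/4})$. These results do not cover NANCOVA, where each regressor is a rank and so depends on the whole sample. Ranking is known to alter the influence function of regression coefficients [6]. We show that it also creates a second bias of order $d/N$, which the bootstrap of [13] misses.

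In this paper, we determine how far (1) extends for the unchanged statistic $A_N$. Consistency holds when $d$ is of smaller order than the entry in Table 1. Every entry except $N/\log N$ is shown to be sharp.

**Table 1.** Ranges of consistency. The parameter $\mu$ is defined in (2).

| Bootstrap | No condition on $\mu$ | $\mu$ bounded |
|---|---|---|
| Rank transforms [13] | $N^{1/2}$ | $N^{1/2}$ |
| Rank transforms, mid ranks, randomized trial | $N^{2/3}$ | $N^{3/4}$ |
| Re-ranking | $N^{2/3}$ | $N^{3/4}$ |
| Shifted | $N^{2/3}$ | $N/\log N$ |

The last two schemes also cover hypotheses about relative effects. Without covariate adjustment, such hypotheses were studied in [3], and with a re-ranking bootstrap in [7].

**Paper Outline.** Section 2 fixes notation and assumptions. Section 3 contains the consistency theorems and Section 4 their converses. Section 5 concludes. All proofs are in Appendix A.

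## 2 Preliminaries

### 2.1 Basic Definitions

Let $X_1,\dots,X_N\in\mathbb R^{d+1}$, $d\ge1$, be independent, and identically distributed within groups $I_1,\dots,I_a$ of sizes $n_i=p_iN$. The group of observation $j$ is $g(j)$. The number $a$ is fixed, while $d$ and all distributions may depend on $N$.

Component $0$ is the outcome and the others are covariates. Subscripts $0$ and $x$ denote the corresponding blocks, and $e_0=(1,0,\dots,0)'$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Relative Effects.** Let $c(x)=0,\frac12,1$ for $x<0$, $x=0$, $x>0$. Put $F_i^{(r)}(x)=\mathbb E\,c(x-X_j^{(r)})$ for $j\in I_i$, and let $H^{(r)}=\sum_i\nu_iF_i^{(r)}$ be a convex combination. The choice $\nu_i=p_i$ gives mid ranks and $\nu_i=1/a$ gives pseudo ranks. Set $\omega_j=\nu_{g(j)}/p_{g(j)}$.

The asymptotic rank transforms are $Y_j=(H^{(r)}(X_j^{(r)}))_{r=0}^d$, and the relative effects are $q_i=\mathbb EY_j$, $j\in I_i$. Let $\mathbf F=(F_i^{(0)})_{i\le a}$ and $\mathbf q=(q_i^{(0)})_{i\le a}$. Let $T\neq0$ be the orthogonal projection onto the row space of a fixed contrast matrix. We consider

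$$\mathcal H_0^F:\ T\mathbf F=0,\qquad \mathcal H_0^q:\ T\mathbf q=0 .$$

The first hypothesis is that of [13]. It implies the second.

**Standardization.** Put $C=N^{-1}\sum_j\operatorname{Cov}(Y_j)$, $\gamma=C_{xx}^{-1}C_{x0}$ and $Qy=(y_0-\gamma'y_x,\ C_{xx}^{-1/2}y_x)$. Define

$$W_j=(\varepsilon_j,Z_j)=Q(Y_j-q_{g(j)}),\qquad h_l(x)=Q\big(c(x^{(r)}-X_l^{(r)})-F^{(r)}_{g(l)}(x^{(r)})\big)_{r=0}^d,$$

$$\mu=1+\max_{j\ne l}\sup_{|t|=1}\big\{\mathbb E(t'W_j)^4+\mathbb E(t'h_l(X_j))^2\big\}. \tag{2}$$

Let $\sigma_i^2=\mathbb E\varepsilon_j^2$ for $j\in I_i$, and $\Sigma=\operatorname{diag}(\sigma_i^2/p_i)$. With $\mathbf e_i$ the unit vectors of $\mathbb R^a$, set

$$\ell_j=\mathbf e_{g(j)}\frac{\varepsilon_j}{p_{g(j)}}-\omega_j\big\{\mathbf F(X_j^{(0)})-\mathbb E\mathbf F(X_j^{(0)})\big\},\qquad L=N^{-1/2}\sum_j\ell_j .$$

### 2.2 Technical Assumptions

Throughout, for constants $\kappa,\lambda_0>0$, we assume:

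- **(A1)** $F_1^{(r)}=\dots=F_a^{(r)}$ for $r=1,\dots,d$.
- **(A2)** $p_i\ge\kappa$ for all $i$.
- **(A4)** $\operatorname{Cov}(Y_j)\succeq\lambda_0I$ for all $j$.

These follow from the equally numbered assumptions of [13]. Their convergence assumption (A3) is not needed. Some statements also use:

- **(A1⁺)** The joint law of the covariates is the same in all groups, as in a randomized trial.
- **(A5)** $\operatorname{Var}(t'L)\ge\lambda_0|t|^2$ for all $t$ in the range of $T$.
- **(G)** $d^2\mu/N^2\to0$ and $d\log N/N\to0$.

Under $\mathcal H_0^F$, (A5) is automatic, because $\operatorname{Cov}(TL)=T\Sigma T$ and $\sigma_i^2\ge\lambda_0$.

We write $\lesssim$ for inequalities up to constants that depend only on $a,\kappa,\lambda_0$. Since $\gamma'C_{xx}\gamma\le C_{00}\le1$, (A4) gives $\|Q\|\lesssim1$. Also $G_0:=N^{-1}\sum_j\mathbb EW_jW_j'=\operatorname{diag}(\sum_i p_i\sigma_i^2,I)\preceq I$. Hence

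$$|W_j|^2\lesssim d,\qquad |h_l(x)|^2\lesssim d,\qquad \|\mathbb EW_jW_j'\|\lesssim1,\qquad \mu\lesssim d. \tag{3}$$

Thus **(G) always holds if $d=o(N^{2/3})$**. The parameter $\mu$ is bounded if, for example, the covariates form independent blocks of bounded size, the same blocks in each group.

### 2.3 Covariate Adjustment

Let $u,v$ be nonnegative weight vectors that sum to $n_i$ over each $I_i$. We rank with $v$ and average with $u$. The rank transforms are

$$Y_j(v)=\Big(N^{-1}\sum_l\omega_lv_l\,c(X_j^{(r)}-X_l^{(r)})\Big)_{r=0}^d .$$

Let $q_i(u,v)$ and $C_i(u,v)$ be their mean and covariance in group $i$ under the weights $u_j/n_i$. Put $C(u,v)=\sum_ip_iC_i(u,v)$ and

$$\gamma(u,v)=C(u,v)_{xx}^{-1}C(u,v)_{x0},\qquad \beta(u,v)=(1,-\gamma(u,v)')',$$

$$\Sigma(u,v)=\operatorname{diag}\Big(\frac{N}{n_i-1}\,\beta(u,v)'C_i(u,v)\beta(u,v)\Big).$$

A hat denotes $u=v=\mathbf 1$. Undefined statistics are set to zero. The adjusted effects and the ATS of [1, 13] are

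$$\hat w_i=\hat q_{i,0}-\hat\gamma'(\hat q_{i,x}-\tfrac12\mathbf 1),\qquad A_N=\varphi(\hat\Sigma)\,|\sqrt N\,T\hat w|^2,\qquad \varphi(\Sigma)=\frac{\operatorname{tr}(T\Sigma)}{\operatorname{tr}(T\Sigma T\Sigma)} .$$

## 3 Resampling NANCOVA with Many Covariates

Let $M$ be the vector of Efron bootstrap counts, which are multinomial within each group and independent across groups. Put $L^\dagger=N^{-1/2}\sum_j(M_j-1)\ell_j$. We call a bootstrap statistic *consistent* if it satisfies (1) and the test that rejects when $A_N$ exceeds its conditional $(1-\alpha)$-quantile has limiting level $\alpha$, for each $\alpha\in(0,1)$.

**Two Efron Bootstraps.** Define

$$R(v)=\sqrt N\,T\big(\beta(M,v)'\{q_i(M,v)-\hat q_i\}\big)_{i\le a},$$

$$A_N^*=\varphi(\Sigma(M,\mathbf 1))\,|R(\mathbf 1)|^2,\qquad A_N^\dagger=\varphi(\Sigma(M,M))\,|R(M)|^2 .$$

The statistic $A_N^*$ is that of [13]. The statistic $A_N^\dagger$ recomputes the ranks in each bootstrap sample.

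**Two Biases.** Let $X_\circ$ be a new observation from a group drawn with probabilities $p_i$, and put $J_l=\mathbb E[W_\circ h_l(X_\circ)'\mid X_l]$. For $j\in I_i$, define the *regression bias* and the *ranking bias* by

$$b_i=-N^{-1/2}\,\mathbb E\big[\varepsilon_j|Z_j|^2\big],\qquad \rho_i=-N^{-1/2}\omega_j\,\mathbb E\big[Z_j'(J_j+J_j')_{x0}\big].$$

Both are $O(d/\sqrt N)$. The first is the counterpart of the leverage bias in [8, 11]. The next theorem shows which of them each bootstrap reproduces. Here $o_P$ refers to the joint law of data and weights.

**Theorem 1.** *Assume (G), $d=o(N^{3/4})$ and $\mathcal H_0^q$. Then*

$$A_N=\varphi(\Sigma)\,|T(L+b+\rho+o_P(1))|^2,\qquad A_N^\dagger=\varphi(\Sigma)\,|T(L^\dagger+b+\rho+o_P(1))|^2 .$$

*Under $\mathcal H_0^F$, moreover, $A_N^*=\varphi(\Sigma)\,|T(L^\dagger+b+o_P(1))|^2$.*

The biases may diverge, so $A_N$ need not be tight. Its distribution can still be estimated.

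**Theorem 2.** *Assume (G) and $d=o(N^{3/4})$. Both hold if $d=o(N^{2/3})$.*

1. *Under $\mathcal H_0^q$ and (A5), and in particular under $\mathcal H_0^F$, $A_N^\dagger$ is consistent.*
2. *Under $\mathcal H_0^F$, $A_N^*$ is consistent if $T\rho\to0$. This holds if $d=o(N^{1/2})$. It also holds if (A1⁺) is satisfied and mid ranks are used.*

**Shifted Bootstrap.** From $N^{3/4}$ on, biases of higher order matter. We estimate all of them at once by comparing $\hat w$ with a cross-fitted estimator in the spirit of [15]. Split each group into two parts, fixed in advance, whose sizes differ by at most one. This splits the sample into two halves. Let $\tilde\gamma_j$ be the estimator $\hat\gamma$ computed only from the half that does not contain $j$. Put

$$\tilde w_i=\frac1{n_i}\sum_{j\in I_i}\big\{\hat Y_{j,0}-\tilde\gamma_j'(\hat Y_{j,x}-\tfrac12\mathbf 1)\big\},\qquad R^\ddagger=\sqrt N\,T\big(\hat\beta'\{q_i(M,M)-\hat q_i\}\big)_{i\le a},$$

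$$A_N^\ddagger=\varphi(\hat\Sigma)\,\big|R^\ddagger+\sqrt N\,T(\hat w-\tilde w)\big|^2 .$$

No regression is refitted in the bootstrap runs.

**Theorem 3.** *Assume (G). Under $\mathcal H_0^q$ and (A5), and in particular under $\mathcal H_0^F$, $A_N^\ddagger$ is consistent.*

## 4 Sharpness

Two groups suffice to show that the growth conditions are needed.

**Theorem 4.** *Let $a=2$ and let $d$ be even. There are models satisfying $\mathcal H_0^F$, (A1), (A2) and (A4) with the following properties. Those in parts 2 and 3 also satisfy (A1⁺), $n_1=n_2$ and $\nu_i=p_i$.*

1. *Let $d/\sqrt N\to c\in(0,\infty]$ and $d=o(N^{3/4})$. In models with bounded $\mu$, the limiting level of the test based on $A_N^*$ exceeds $\alpha$, and it equals $1$ if $c=\infty$. This happens with mid ranks under (A1). With pseudo ranks, it happens even for identically distributed observations.*
2. *Let $d/N^{3/4}\to c\in(0,\infty)$. In a model with bounded $\mu$, the tests based on $A_N^*$ and $A_N^\dagger$ have limiting level $\Phi(\Phi^{-1}(\alpha)+7c^2/18)>\alpha$.*
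3. *Let $k\le d/2$ be odd, $d\log N/N\to0$ and $d^2k/N^2\asymp1$. There are two sequences of models with $\mu=O(k)$ such that no estimator $\hat F_N$, randomized or not, satisfies $\sup_x|\hat F_N(x)-P(A_N\le x)|\xrightarrow{P}0$ under both.*

Part 3 shows that no method can weaken the first condition in (G). With $k\asymp d\asymp N^{2/3}$, it shows that the range $d=o(N^{2/3})$ is optimal under (A1), (A2) and (A4).

## 5 Conclusion

**Mathematical Foundation.** The conclusion (1) of [13] extends from fixed $d$ to the ranges in Table 1. For $\mu\ge\log^2N$, the second condition in (G) follows from the first, so Theorems 3 and 4 match exactly. Whether the logarithm can be removed for smaller $\mu$ remains open.

**Future Work.** Our results concern the null distribution of $A_N$. Part 3 of Theorem 4 does not exclude valid tests based on other statistics, such as $\tilde w$. These may have better power when the bias is large. We have not compared the procedures in simulations.

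## Appendix A: Proofs

### A.1 Tools

Put $\tau=\sqrt{d/N}$ and $\eta=\sqrt{\mu/N}$, so that $N^{-1/2}\le\eta\lesssim\tau\to0$. By (3) and Bessel's inequality,

$$\|\mathbb E\,W_j\xi'\|_F^2\lesssim\mathbb E|\xi|^2\quad\text{for every random vector }\xi. \tag{4}$$

In particular, $\|J_l\|_F^2\lesssim d$.

All moments of $M_j$ are bounded uniformly in $N$. Since $P(M_j\ge k)\le1/k!$, we have $P(\max_jM_j\le\log N)\to1$. Group averages of polynomials in $M_j$ converge in probability to their Poisson(1) means. Counting pairs of coinciding draws, whose indicators are pairwise independent, gives

$$n_i^{-1}\sum_{j\in I_i}M_j(M_j-1)=1+O_P(N^{-1/2}). \tag{5}$$

We use three published results.

- *Matrix Bernstein inequality* [14, Theorem 1.6]. Let $S_j$ be independent centered $d_1\times d_2$ matrices with $\|S_j\|\le B$, and let $\|\sum\mathbb ES_jS_j'\|$ and $\|\sum\mathbb ES_j'S_j\|$ be at most $V$. Then $P(\|\sum S_j\|\ge x)\le(d_1+d_2)\exp\{-x^2/(2V+2Bx/3)\}$.
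- *Efron–Stein inequality* [2, Theorem 3.1]. For square-integrable functions of independent variables, $\operatorname{Var}F\le\sum_l\mathbb E(F-F_l)^2$ whenever $F_l$ does not depend on $X_l$.
- *Ranga Rao's theorem* [12]. Weak convergence to an absolutely continuous law on a Euclidean space is uniform over measurable convex sets.

A kernel is *canonical* if integrating out any one argument gives zero.

**Lemma 1.** *Let the coefficients $c_{\cdots}$ be independent of the data, with bounded second moments. Let the kernels take values in a Euclidean space and depend only on the indexed observations. All sums run over distinct indices.*

*(a) For canonical kernels and $m\le3$, $\ \mathbb E|\sum c_{j_1\dots j_m}k_{j_1\dots j_m}|^2\lesssim N^m\max\mathbb E|k_{j_1\dots j_m}|^2$.*

*(b) If $\mathbb E(k_{jl}\mid X_j)=0$, then $\mathbb E|\sum c_{jl}k_{jl}|^2\lesssim N^3\max\mathbb E|\mathbb E(k_{jl}\mid X_l)|^2+N^2\max\mathbb E|k_{jl}|^2$.*

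*Proof.* In (a), terms with different index sets are orthogonal. In (b), split $k_{jl}$ into $\mathbb E(k_{jl}\mid X_l)$ and a canonical kernel. The first parts are orthogonal for different $l$. ∎

**Lemma 2.** *Assume (A5). Suppose that, for deterministic $\varphi_N>0$ and $B_N$,*

$$A_N=\varphi_N|T(L+B_N+o_P(1))|^2,\qquad A_N^\circ=\varphi_N|T(L^\dagger+B_N+o_P(1))|^2 .$$

*Then $A_N^\circ$ is consistent.*

*Proof.* Work in the range of $T$. It suffices to treat subsequences along which $\operatorname{Cov}(TL)\to\Omega$. This limit is nonsingular by (A5). Since $|\ell_j|\lesssim\sqrt d=o(\sqrt N)$, Lindeberg's theorem gives $TL\Rightarrow\mathcal N(0,\Omega)$.

Given $\mathbf X$, $L^\dagger$ is a sum of $N$ independent centered draws of norm $O(\tau)$. Its conditional covariance is $\operatorname{Cov}(L)+O_P(\tau)$, because $\mathbb E|\ell_j|^4\lesssim d$. By Markov's inequality, the conditional probability that an $o_P(1)$ term exceeds a given positive bound tends to zero in probability. Along a further subsequence, the conditional law of $T(L^\dagger+o_P(1))$ therefore converges almost surely to $\mathcal N(0,\Omega)$.

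The events $\{A_N\le x\}$ and $\{A_N^\circ\le x\}$ say that these two vectors lie in the same deterministic ball. By Ranga Rao's theorem, both distribution functions are uniformly close to that of $\varphi_N|\mathcal N(0,\Omega)+TB_N|^2$. The latter is continuous, which also gives the limiting level. ∎

### A.2 Proof for Theorem 1

We treat three cases together:

$$(u,v,\tilde u)=(\mathbf 1,\mathbf 1,\mathbf 1),\qquad(M,\mathbf 1,M-\mathbf 1),\qquad(M,M,M-\mathbf 1).$$

Let $R$ denote $\sqrt NT(\hat w-\mathbf q)$, $R(\mathbf 1)$ and $R(M)$, respectively. Let $L^\circ$ denote $L$, $L^\dagger$ and $L^\dagger$. In the second case we assume $\mathcal H_0^F$. We have

$$Q(Y_j(v)-q_{g(j)})=W_j+D_j,\qquad D_j=N^{-1}\sum_l\omega_lv_lh_l(X_j).$$

Put $m_i=Q(q_i(u,v)-q_i)$, $G_i=QC_i(u,v)Q'$ for $1\le i\le a$, $G=\sum_{i=1}^ap_iG_i$, and

$$\theta=G_{xx}^{-1}G_{x0}=C_{xx}^{1/2}(\gamma(u,v)-\gamma).$$

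Then $\beta(u,v)'=(1,-\theta')Q$. Fix a unit vector $t$ in the range of $T$, so that $\sum_it_i=0$, and put

$$z=\sum_i\frac{t_i}{n_i}\sum_{j\in I_i}\tilde u_jZ_j .$$

Steps 1–3 use no growth condition other than $d\le N$.

**Step 1: Means.** Condition on $X_j$ and the weights, and separate the term $l=j$. This gives

$$N^{-1}\sum_ju_j|D_j|^2=O_P(\tau^2),\qquad N^{-1}\sum_ju_jD_{j,0}^2=O_P(\eta^2). \tag{6}$$

Let $\chi_{il}$ be the centered version of $(H^{(0)}-F_i^{(0)})(X_l^{(0)})$. By (A1) and $c(x)+c(-x)=1$, integrating $h_l(x)$ over the law of group $i$ gives $-W_l+\chi_{il}e_0$. Subtracting this integral from $h_l(X_j)$ leaves a kernel of norm $O(\sqrt d)$, which is canonical for $j\ne l$. By Lemma 1(a),

$$\frac1{n_i}\sum_{j\in I_i}u_jD_j=\Big(\frac1{n_i}\sum_{j\in I_i}u_j\Big)\frac1N\sum_l\omega_lv_l(-W_l+\chi_{il}e_0)+O_P(\sqrt d/N). \tag{7}$$

Thus $|m_i|=O_P(\tau)$ and $m_{i,0}=O_P(N^{-1/2})$. The terms $W_l$ in (7) cancel in contrasts. In all three cases we obtain

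$$t'R=t'L^\circ-\sqrt N\,z'\theta+O_P(\tau)(1+|\theta|). \tag{8}$$

**Step 2: The pooled covariance.** We claim that

$$G=G_0+\frac1N\sum_j\big\{u_j(W_jW_j'-\mathbb EW_jW_j')+\omega_jv_j(J_j+J_j')\big\}+E, \tag{9}$$

where $\|E\|=O_P(\tau^2)$ and $|Ee_0|=O_P(\tau\eta)$.

Let $J_{il}$ be defined like $J_l$, but with $X_\circ$ from group $i$. Expanding $G$ gives

$$E=B+B'+N^{-1}\sum_ju_jD_jD_j'-\sum_ip_im_im_i',$$

$$B=N^{-2}\sum_{j,l}u_j\omega_lv_l\{W_jh_l(X_j)'-J_{g(j)l}\}.$$

The last two terms of $E$ satisfy both bounds by Step 1 and Cauchy–Schwarz. The kernel of $B$ has Frobenius norm $O(d)$ and is canonical for $j\neq l$. Hence $\|B\|_F=O_P(\tau^2)$.

For $j\ne l$, row $0$ and column $0$ of this kernel have second moments $O(d\mu)$. For $j=l$, they have first absolute moments $O(\sqrt d)$, because $h_j(X_j)=-W_j+O(1)e_0$. So $|Be_0|+|B'e_0|=O_P(\sqrt{d\mu}/N)=O_P(\tau\eta)$, which proves (9).

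**Step 3: Products of linear terms.** Let $\Lambda$ and $f$ be the $xx$-block and $x0$-block of the average in (9). Let $\Lambda_j$ and $f_j$ denote these blocks of either $W_jW_j'-\mathbb EW_jW_j'$ or $J_j+J_j'$. Both types are centered. By (2)–(4) and Cauchy–Schwarz, both satisfy

$$\|\Lambda_j\|\lesssim d,\quad \|\mathbb E\Lambda_j^2\|\lesssim d,\quad \mathbb E\{\operatorname{tr}(\Lambda_jU)\}^2\lesssim d\|U\|_F^2,\quad \mathbb E|f_j|^2\lesssim d,\quad\|\mathbb Ef_jf_j'\|\lesssim\mu \tag{10}$$

for every fixed matrix $U$. For the third bound, use $\mathbb E(Z_j'UZ_j)^2\lesssim d\,\mathbb E|UZ_j|^2$ and $\|J_j\|_F^2\lesssim d$. Consequently, for $\xi_j\in\{Z_j,f_j\}$,

$$|\mathbb E\Lambda_j\xi_j|\lesssim d,\qquad\mathbb E|\Lambda_j\xi_j|^2\lesssim d^3,\qquad \mathbb E|\Lambda_l\xi_j|^2\lesssim d^2\quad(l\ne j). \tag{11}$$

Separating diagonal terms and applying Lemma 1(a) gives

$$\mathbb E|z|^2+\mathbb E|f|^2\lesssim\tau^2,\qquad \mathbb E|\Lambda z|^2+\mathbb E|\Lambda f|^2\lesssim\tau^4 . \tag{12}$$

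These bounds also hold for each type separately.

Next, $z'\Lambda f$ is $N^{-3}$ times a weighted sum of terms $Z_j'\Lambda_lf_m$. We sort them by index pattern.

- *All indices distinct.* The kernel is canonical with second moment $O(d^2)$. The contribution is $O_P(dN^{-3/2})$.
- *Exactly two indices equal.* We apply Lemma 1(b). The kernel has second moment $O(\mu d^3)$. Its conditional mean given the unpaired observation has second moment $O(\mu d^2)$. For $j=l$ and for $l=m$, this follows from (10) and (11). For $j=m$, write the kernel as $\operatorname{tr}(\Lambda_lf_jZ_j')$ and use (10) together with $\|\mathbb Ef_jZ_j'\|_F^2\lesssim d$ from (4). The contribution is $O_P(\tau^2\eta)$.
- *All indices equal.* Since $\mathbb E|Z_j'\Lambda_jf_j|\lesssim d^2$, the contribution is $O_P(\tau^4)$.

Therefore

$$z'\Lambda f=O_P(\tau^2\eta+\tau^4). \tag{13}$$

In $z'f$, the off-diagonal kernels have second moment $O(d)$ and the diagonal ones have second moment $O(d^2)$. Replacing each kernel by its mean therefore costs $O_P(\sqrt d/N)$. By the definitions of $b$ and $\rho$,

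$$-\sqrt N\,z'f=\sum_it_i\Big\{\frac{b_i}{n_i}\sum_{j\in I_i}\tilde u_ju_j+\frac{\rho_i}{n_i}\sum_{j\in I_i}\tilde u_jv_j\Big\}+O_P(\tau). \tag{14}$$

By (5), the averages of $\tilde u_ju_j$ and $\tilde u_jv_j$ are $1+O_P(N^{-1/2})$, with one exception. In the second case, the average of $\tilde u_jv_j=M_j-1$ is zero. Hence (14) equals $t'(b+\rho)+O_P(\tau)$ in the first and third cases, and $t'b+O_P(\tau)$ in the second.

**Step 4: Inversion.** Let $d=O(N^{3/4})$. Condition on weights with $\max_j u_j\le\log N$. The matrix Bernstein inequality, with both parameters $O(d\log N/N)$, gives

$$\Big\|N^{-1}\sum_ju_j(W_jW_j'-\mathbb EW_jW_j')\Big\|=O_P(\tau\log N). \tag{15}$$

The $J$-part of $\Lambda$ has Frobenius norm $O_P(\tau)$. So $\|\Lambda\|=o_P(1)$, and (9) yields

$$\theta=(I+\Lambda)^{-1}f+O_P(\tau\eta+\tau^3).$$

Now use $(I+\Lambda)^{-1}=I-\Lambda+\Lambda(I+\Lambda)^{-1}\Lambda$, (12) and (13):

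$$\theta=f+O_P(\tau^2),\qquad z'\theta=z'f+O_P(\tau^2\eta+\tau^4). \tag{16}$$

The assumptions of the theorem give

$$\sqrt N\tau^2(\eta+\tau^2)=d\sqrt\mu/N+d^2/N^{3/2}\to0. \tag{17}$$

By (8) and (14), $R=T(L^\circ+b+\rho+o_P(1))$, with $\rho$ omitted in the second case.

**Step 5: Studentization.** The residual variance of group $i$ is

$$V_i=G_{i,00}-2\theta'G_{i,x0}+\theta'G_{i,xx}\theta .$$

The last term is $O_P(\tau^2)$, because $p_iG_i\preceq G$. By (6), (15) and $\mathbb E\varepsilon_j^4\le\mu$, we have, for $j\in I_i$,

$$G_{i,00}=\sigma_i^2+O_P(\eta),\qquad G_{i,x0}=\mathbb EZ_j\varepsilon_j+O_P(\tau).$$

Since $|\mathbb EZ_j\varepsilon_j|\lesssim1$, (10) and (16) give $\theta'G_{i,x0}=O_P(\eta+\tau^2)$. Thus $\Sigma(u,v)=\Sigma+O_P(\eta+\tau^2)$.

The function $\varphi$ is smooth and positive on positive definite diagonal matrices, and $|R|=O_P(1+\sqrt N\tau^2)$. By (17),

$$\{\varphi(\Sigma(u,v))/\varphi(\Sigma)\}^{1/2}R=R+o_P(1).$$

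This proves the theorem. ∎

### A.3 Proof for Theorem 2

Both consistency claims follow from Theorem 1 and Lemma 2. If $d=o(\sqrt N)$, then $\rho\to0$.

Now assume (A1⁺) and $\omega_j\equiv1$. The outcome of observation $j\in I_i$ enters $-\sqrt N\rho_i$ only through the term

$$\mathbb E\big[Z_j'Z_\circ\{c(X_\circ^{(0)}-X_j^{(0)})-F_i^{(0)}(X_\circ^{(0)})\}\big].$$

Its absolute value is at most $\{\mathbb E(Z_j'Z_\circ)^2\}^{1/2}\lesssim\sqrt d$. All other terms depend on $i$ only through the joint law of the covariates, so they are equal across groups. Hence $T\rho=O(\tau)$. ∎

### A.4 Proof for Theorem 3

We use the notation of A.2 with $u=v=\tilde u=\mathbf 1$. We identify $s\in\mathbb R^d$ with $(0,s)\in\mathbb R^{d+1}$. The following lemma controls all higher-order terms without computing them.

**Lemma 3.** *If $d\log N/N\to0$, then $\theta=O_P(\tau)$. Moreover, each of*

$$F=z'(\theta-G_{x0}),\qquad V_i,\qquad \sum_ip_iV_i-G_{00}$$

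*equals a deterministic sequence plus an error. The errors are $O_P((\tau+\sqrt\mu\,\tau^2)/\sqrt N)$, $O_P(\eta)$ and $O_P(\eta\tau)$, respectively.*

*Proof.* **A good event.** Put $S=N^{-1}\sum_jW_jW_j'-G_0$, $\bar W_i=n_i^{-1}\sum_{j\in I_i}W_j$ and $\Gamma_l(x)=\mathbb Eh_l(x)h_l(x)'$. For a small constant $c_0$, let $\mathcal E$ be the event that $\|S\|$, $\max_i|\bar W_i|$ and $\max_j|D_j|$ are at most $c_0$, and that for all $l$

$$\Big\|N^{-1}\sum_{j\ne l}\Gamma_l(X_j)\Big\|\le2\mu. \tag{18}$$

Apply the matrix Bernstein inequality to each quantity, conditionally on $X_j$ in the case of $D_j$. This gives $P(\mathcal E^c)\lesssim Nd\,e^{-c_1N/d}$ for some $c_1>0$, which is smaller than any power of $1/N$.

**Leaving one observation out.** Fix $l$. Put $W_l^-=0$, and $W_j^-=W_j+D_j-\omega_lh_l(X_j)/N$ for $j\ne l$. Define $G_i^-,G^-,\theta^-,V_i^-$ from these vectors in place of $W_j+D_j$. Let $z^-$ be $z$ without its $l$-th term, and define $F^-$ accordingly. None of these quantities depends on $X_l$.

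Let $\mathcal E_l$ be the event that $G^-_{xx}\succeq I/2$, that $\|N^{-1}\sum_jW_j^-W_j^{-\prime}\|\le2$, and that (18) holds for this $l$. It does not depend on $X_l$ either. For small $c_0$ and large $N$, we have $\mathcal E\subset\mathcal E_l$, and $G_{xx}\succeq I/2$ on $\mathcal E$.

We apply Efron–Stein to $F1_{\mathcal E}$ with $F_l=F^-1_{\mathcal E_l}$, and likewise to the other two statistics. These variables are polynomially bounded in $N$. So it suffices to bound the increments on $\mathcal E$.

**Increments of the covariance.** Put $\Delta_i=G_i-G_i^-$, $\Delta=G-G^-$ and

$$[s]^2=|s|^2+(s'W_l)^2,\qquad\langle s\rangle^2=N^{-1}\sum_{j\ne l}(s'h_l(X_j))^2 .$$

Both squares are $O(d|s|^2)$. The matrix $G_i$ is the group covariance of $W_j^-+r_j$, where $r_l=W_l+D_l$ and $r_j=\omega_lh_l(X_j)/N$ for $j\neq l$. Expanding it and using Cauchy–Schwarz gives, on $\mathcal E$,

$$N|s'\Delta_i\tilde s|\lesssim[s][\tilde s]+|s|\langle\tilde s\rangle+\langle s\rangle|\tilde s|,\qquad\text{hence}\qquad N|\Delta_is|\lesssim\sqrt d\,[s]. \tag{19}$$

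The same bounds hold for $\Delta$. Let $\mathbb E_l$ denote integration over $X_l$. If $s,\tilde s$ do not depend on $X_l$, then (2), (3) and (18) give, on $\mathcal E_l$,

$$\mathbb E_l[s]^2\lesssim|s|^2,\qquad\mathbb E_l\big([s][\tilde s]+|s|\langle\tilde s\rangle+\langle s\rangle|\tilde s|\big)^2\lesssim\mu|s|^2|\tilde s|^2 . \tag{20}$$

Put $\psi=e_0-\theta^-$, which is bounded on $\mathcal E_l$. Since $(G^-\psi)_x=0$, we have $\theta-\theta^-=G_{xx}^{-1}(\Delta\psi)_x$. For $y\in\mathbb R^d$ and $s=(G_{xx}^-)^{-1}y$, we also have $G_{xx}^{-1}y=s-G_{xx}^{-1}\Delta_{xx}s$. By (19),

$$|\theta-\theta^-|\lesssim\sqrt d\,[\psi]/N,\qquad y'(\theta-\theta^-)=s'\Delta\psi+O(\tau^2[s][\psi]/N). \tag{21}$$

**Moment bounds.** Let $\Xi=\tau+(N^{-1}\sum_j|D_j|^2)^{1/2}+\sum_i|\bar W_i|$. On $\mathcal E$, both $G$ and $G^-$ equal $G_0+S+O(\Xi)$ in operator norm. Also $|z^-|\lesssim\Xi$ and $|z-z^-|\lesssim\tau^2$.

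Independent centered vectors satisfy $\mathbb E|\sum\xi_j|^4\le3(\sum\mathbb E|\xi_j|^2)^2+\sum\mathbb E|\xi_j|^4$. With (3), this gives $\mathbb E\Xi^4+\mathbb E|S_{x0}|^4\lesssim\tau^4$. In particular, $\theta=O_P(\tau)$. By (12), $\mathbb E|S_{xx}z|^2\lesssim\tau^4$. Since $\mathcal E^c$ is negligible,

$$\mathbb E\,1_{\mathcal E_l}\big\{|z^-|^4+|G_{x0}^-|^4+|\theta^-|^4+|(G_{xx}^--I)z^-|^2\big\}\lesssim\tau^4 . \tag{22}$$

**The three variances.** Take $y=z^-$ in (21). Then

$$F-F^-=(z-z^-)'(\theta-G_{x0})+(s-z^-)'\Delta\psi-z^{-\prime}\Delta\theta^-+O(\tau^2[s][\psi]/N).$$

By (19) and (21), $N$ times the first term is $O([\theta^--G^-_{x0}]+\tau^2[\psi]+\tau^2[e_0])$. Further, $|s-z^-|\le2|(G_{xx}^--I)z^-|$. So (19), (20) and (22) give

$$N^2\,\mathbb E1_{\mathcal E}(F-F^-)^2\lesssim\tau^2+\mu\tau^4 .$$

Next,

$$V_i-V_i^-=\psi'\Delta_i\psi-2(\theta-\theta^-)'(G_i^-\psi)_x+O(\tau^2[\psi]^2/N). \tag{23}$$

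Using (21) with the bounded vector $y=(G_i^-\psi)_x$ gives $N^2\,\mathbb E1_{\mathcal E}(V_i-V_i^-)^2\lesssim\mu$.

Finally, the middle term of (23) vanishes after averaging with the weights $p_i$. So the increment of $\sum_ip_iV_i-G_{00}$ is $-\theta^{-\prime}\Delta(\psi+e_0)+O(\tau^2[\psi]^2/N)$. Its second moment on $\mathcal E$ is $O(\mu\tau^2/N^2)$.

Summing these three bounds over $l$ proves the lemma. ∎

**The statistic.** By (9) and (14),

$$-\sqrt Nz'G_{x0}=t'(b+\rho)+O_P(\tau+\sqrt\mu\,\tau^2).$$

Under (G), $\sqrt\mu\,\tau^2\to0$. Hence (8) and Lemma 3 give a deterministic $B_N$ in the range of $T$ with

$$\sqrt NT(\hat w-\mathbf q)=TL+B_N+o_P(1). \tag{24}$$

Since $z'\theta=O_P(\tau^2)$, we have $|B_N|=O(1+\sqrt N\tau^2)$, and so $\eta|B_N|\to0$.

By (6) and $\theta=O_P(\tau)$, $V_i=\sigma_i^2+o_P(1)$. Lemma 3 then gives $\varphi(\hat\Sigma)=\varphi_N(1+O_P(\eta))$ with deterministic $\varphi_N\asymp1$. Under $\mathcal H_0^q$, therefore, $A_N=\varphi_N|T(L+B_N+o_P(1))|^2$.

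**The shift.** Each half sample has group proportions $p_i+O(1/N)$. By (3), its population coefficient differs from $\gamma$ by $O(1/N)$ after multiplication by $C_{xx}^{1/2}$. Lemma 3, applied to the halves, shows that both values of $\tilde\theta_j=C_{xx}^{1/2}(\tilde\gamma_j-\gamma)$ are $O_P(\tau)$. By Step 1 of A.2,

$$\sqrt N\,t'(\tilde w-\mathbf q)=t'L-\sqrt N\sum_i\frac{t_i}{n_i}\sum_{j\in I_i}\tilde\theta_j'(Z_j+D_{j,x})+O_P(\tau).$$

Within a half, $\tilde\theta_j$ is constant and independent of that half's observations. So the $Z_j$ contribute $O_P(\tau)$.

For the $D_{j,x}$, note that (7) also holds when $u$ is the indicator of a half. Its group averages are $\frac12+O(1/N)$, so the leading terms cancel in the contrast, and the contribution is $o_P(1)$. Thus $\sqrt NT(\tilde w-\mathbf q)=TL+o_P(1)$. By (24),

$$\sqrt NT(\hat w-\tilde w)=B_N+o_P(1).$$

**The bootstrap part.** As in (8), $t'R^\ddagger=t'L^\dagger-\sqrt Nz'\theta+O_P(\tau)$, where $z$ now uses $\tilde u=M-\mathbf 1$ and $\theta$ depends only on the data. Given $\mathbf X$, $\sqrt Nz'\theta$ is centered, with variance $\lesssim N^{-1}\sum_j(\theta'Z_j)^2=O_P(\tau^2)$. Hence $A_N^\ddagger=\varphi_N|T(L^\dagger+B_N+o_P(1))|^2$, and Lemma 2 applies. ∎

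### A.5 Proof for Theorem 4

**Part 1.** Let the outcome $S$ be Bernoulli$(\frac12)$ and let the covariate vector be $S\xi$. Here $\xi\in\{\pm1\}^d$ is independent of $S$. It consists of independent pairs of symmetric signs, with correlation $r_i\in\{0,\frac12\}$ within each pair in group $i$.

The asymptotic rank transform of a covariate value $x$ is $\frac12+\frac38x$. Further, $\gamma=0$ and $\varepsilon=(2S-1)/4$, and (A4) holds. Given the outcomes, different pairs contribute independent, centered, bounded terms to (2). So $\mu$ is bounded.

For $x\in\{-1,0,1\}$, direct calculation gives $\mathbb E[\varepsilon_\circ c(X_\circ^{(r)}-x)]=x/32$. Also $\mathbb E[Z_\circ\mid S_\circ]=0$. Hence $(J_j+J_j')_{x0}=Z_j/12$, and for $j\in I_i$,

$$b_i=-\frac{\mathbb E|Z_j|^2}{4\sqrt N},\qquad\rho_i=-\frac{\omega_j\,\mathbb E|Z_j|^2}{12\sqrt N}.$$

- For pseudo ranks, take $r_1=r_2=0$ and $(p_1,p_2)=(\frac13,\frac23)$. Then $b_1=b_2$ and $\rho_1-\rho_2=-d/(16\sqrt N)$.
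- For mid ranks, take $r_1=0$, $r_2=\frac12$ and $p_1=p_2$. Then $\mathbb E|Z_j|^2$ equals $16d/15$ in group 1 and $14d/15$ in group 2. So $\rho_1-\rho_2=-d/(90\sqrt N)$ and $b=3\rho$.

By Theorem 1 and the proof of Lemma 2, the law of $\sqrt{A_N}$ is approximated by that of $|\mathcal N(\delta_N,1)|$, where $\delta_N$ is a fixed positive multiple of $d/\sqrt N$. For the conditional law of $\sqrt{A_N^*}$, $\delta_N$ is replaced by $0$ in the first example and by $3\delta_N/4$ in the second. The claim follows.

**A binary design.** For parts 2 and 3, let $n_1=n_2$, code the groups by $g_j=\pm1$, and write $y_j$ for the outcome. Let $(s,\zeta)$ be random signs with

$$P(s=1)=\tfrac14,\qquad \mathbb E(\zeta\mid s=1)=1,\qquad\mathbb E(\zeta\mid s=-1)=-\tfrac13 .$$

Then $\mathbb E\zeta=0$. The covariate vector is $(\xi,s\xi)$, where $\xi\in\{\pm1\}^{d/2}$ is symmetric and independent of $(s,\zeta)$. Equivalent regressors are $(\xi1_{\{s=1\}},\xi1_{\{s=-1\}})$. The outcome will also be a symmetric sign.

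The rank transform of a sign $x$ is $x/4$ plus a constant common to all observations. Hence $h_l(X_j)=-W_l$ and $A_N^*=A_N^\dagger$, and NANCOVA reduces to least squares.

Let $\vartheta_0+\vartheta_1g_j+Z_j'\vartheta$ be the $u$-weighted least squares fit of $y_j$, and let $V$ be its weighted mean squared residual. Then $A_N$ and $A_N^*$ both have the form $(N-2)r^2/V$, where

$$r=N^{-1}\sum_j\tilde u_jg_j(y_j-Z_j'\vartheta). \tag{25}$$

Replacing $\tilde u$ by $u$ in (25) gives $\vartheta_1$.

Put $\Pi_{jl}=Z_j'(\sum_mu_mZ_mZ_m')^{-1}Z_l$. Multiplying each $\xi_j$ by an independent random sign preserves the law of the design, and multiplies $\Pi_{jl}$ by the product of two signs. Also $\sum_{j,l}\Pi_{jl}^2=O_P(d)$. Therefore, for coefficients that do not involve the $\xi_j$,

$$\sum_{j\ne l}c_j\tilde c_l\Pi_{jl}=O_P(\sqrt d)\max_j|c_j|\max_l|\tilde c_l| . \tag{26}$$

**Part 2.** Let $\xi$ be uniform and $y=g\zeta$. Then $\gamma=0$, (A4) holds and $\mu$ is bounded. Here $\tau^4\asymp N^{-1/2}$.

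Up to a rotation, $Z_j$ equals $\xi_j/\sqrt{\pi_{s_j}}$ in the block of $s_j$ and zero in the other block, where $\pi_1=\frac14$ and $\pi_{-1}=\frac34$. So $\lambda_j=|Z_j|^2/N$ satisfies

$$\mathbb E\lambda_j=\tau^2,\qquad\mathbb E\zeta_j\lambda_j=\tau^2/3,\qquad\mathbb E\zeta_j\lambda_j^2=8\tau^4/9. \tag{27}$$

Let $K$ be the limit of $N^{-1}\sum_ju_j^2$. Thus $K=1$ for the sample and $K=2$ for the bootstrap.

Put $\Delta_j=N^{-1}\sum_{l\ne j}u_l(Z_lZ_l'-I)$ and $w_j=Z_j/|Z_j|$. The Sherman–Morrison formula, a Neumann series and (15) give, uniformly in $j$,

$$\Pi_{jj}=\lambda_j\big(1-w_j'\Delta_jw_j+|\Delta_jw_j|^2\big)-u_j\lambda_j^2+O_P(\tau^5\log^3N).$$

Given $Z_j$, the vectors $(Z_lZ_l'-I)w_j$, $l\neq j$, are independent and centered, with covariance of bounded operator norm. Their squared length has mean $N\lambda_j-1$ and second moment $O(d^2)$. By Lemma 1(a) and the pair count behind (5), both $w_j'\Delta_jw_j$ and $|\Delta_jw_j|^2-K\lambda_j$ are $O(N^{-1/2})$ in $L^2$. In averages weighted by polynomials in $u_j$, we may thus replace $\Pi_{jj}$ by

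$$\lambda_j+(K-u_j)\lambda_j^2$$

at cost $o_P(\tau^4)$.

By (16), $|\vartheta|=O_P(\tau)$. Since $\vartheta_0\pm\vartheta_1$ are the weighted group means of $y_j-Z_j'\vartheta$, we get $\vartheta_0,\vartheta_1=O_P(\tau^2)$. The normal equations give $Z_j'\vartheta=\sum_lu_l\Pi_{jl}(y_l-\vartheta_0-\vartheta_1g_l)$. By (26),

$$r=\frac1N\sum_j\tilde u_j\zeta_j-\frac1N\sum_j\tilde u_ju_j\Pi_{jj}(\zeta_j-\vartheta_0g_j-\vartheta_1)+o_P(\tau^4). \tag{28}$$

With $u$ in place of $\tilde u$, this gives $\vartheta_1=-K\tau^2/3+o_P(\tau^2)$. In the same way,

$$V=N^{-1}\sum_ju_jy_j(y_j-\vartheta_0-\vartheta_1g_j-Z_j'\vartheta)=1-K\tau^2+o_P(\tau^2).$$

The average of $\tilde u_ju_j(K-u_j)$ tends to $1-K$, because the third factorial moment of Poisson(1) is $1$. The average of $\tilde u_ju_jg_j$ tends to zero. From (5), (27) and (28),

$$\frac r{\sqrt V}=\frac1N\sum_j\tilde u_j\zeta_j-\frac{\tau^2}3-\Big\{\frac K2-\frac{8(K-1)}9\Big\}\tau^4+o_P(\tau^4).$$

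The braces equal $\frac12$ for $K=1$ and $\frac19$ for $K=2$, and $\sqrt N\tau^4\to c^2$. So $\sqrt{A_N}-\sqrt N\tau^2/3\Rightarrow\mathcal N(c^2/2,1)$, while the corresponding conditional limit for $A_N^*$ is $\mathcal N(c^2/9,1)$. The means differ by $7c^2/18$, which proves part 2.

**Part 3.** The assumptions force $k\to\infty$. Start from a uniform $\xi$ and, with probability $\pi$, replace its first $k$ coordinates by one common random sign. Put $U=k^{-1/2}\sum_{r\le k}\xi^{(r)}$. With an independent Bernoulli$(\frac12)$ variable $\iota$, let

$$y=\iota g\zeta+(1-\iota)\operatorname{sign}U .$$

For fixed $h\ge0$, let $P_h$ be the model with $\pi=(1+h\sqrt{k/N})/k$.

The covariance matrix of the covariates is at least $\frac12(1-\pi)I$. The part $\iota g\zeta$ of $y$ has variance $\frac12$, and is orthogonal to the rest of $y$ and to the covariates. So (A4) holds. Also $\mu\lesssim1+\pi k^2=O(k)$.

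The likelihood ratio of the $N$ replacement indicators has second moment at most $e^{2h^2}$ under $P_0$. Hence $P_h$ is contiguous to $P_0$.

*Expansion under $P_0$.* The population residual is $e=y-\beta_0U$, where $\beta_0=\mathbb E|U|/(2\mathbb EU^2)\asymp1$ by the central limit theorem. Write $e=e^++e^-$ with $e^+=\iota g\zeta$.

With probability tending to one, $\Pi$ is a projection whose diagonal sums to $d/2$ over each of the two strata $\{j:s_j=\pm1\}$. By (26) and exchangeability of the $\Pi_{jj}$,

$$\mathbf 1'\Pi\mathbf 1=d+O_P(\sqrt d),\qquad g'\Pi g=d+O_P(\sqrt d),\qquad \mathbf 1'\Pi g=O_P(\sqrt d).$$

Using (26) and then conditioning on the covariates gives $\mathbf 1'\Pi e^+=O_P(d)$ and

$$g'\Pi e^+=\sum_j\iota_j\zeta_j\Pi_{jj}+O_P(\sqrt d)=d/6+O_P(\sqrt d).$$

The variable $e^-$ is odd in $\xi$ and uncorrelated with the covariates. By the latter property and (3), $|\Pi e^-|^2=O_P(d)$. The random sign changes multiply $(\Pi e^-)_j$ by the $j$-th sign. Hence $g'\Pi e^-$ and $\mathbf 1'\Pi e^-$ are $O_P(\sqrt d)$.

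The pair $(\vartheta_0,\vartheta_1)$ is the coefficient in the regression of $(I-\Pi)e$ on $(I-\Pi)\mathbf 1$ and $(I-\Pi)g$, and $r=\vartheta_1$. Solving these two normal equations gives

$$\sqrt N\,r=N^{-1/2}g'e-\delta_N+o_P(1),\qquad\delta_N=\frac{\sqrt N\,d}{6(N-d)} . \tag{29}$$

In this design $V=16\sum_ip_iV_i$ and $16\,G_{00}=N^{-1}|e|^2+O_P(1/N)$. The last bound of Lemma 3 gives

$$V=N^{-1}|e|^2-c_N+o_P(\sqrt{k/N}) \tag{30}$$

with deterministic $c_N$. Here $c_N\to0$, because $\theta=O_P(\tau)$.

*Comparison with $P_h$.* By contiguity, (29) and (30) also hold under $P_h$, with the same $\beta_0$, $\delta_N$ and $c_N$. For large $N$, we have $\mathbb E_he=0$, $\mathbb E_he^2\lesssim1$ and $\mathbb E_he^4\lesssim k$, with constants free of $h$. On the replacement event, $e^2=\beta_0^2k(1+o(1))$. Hence

$$\mathbb E_he^2=\mathbb E_0e^2+(\beta_0^2+o(1))\,h\sqrt{k/N}.$$

Put $v_N=\mathbb E_0e^2-c_N\asymp1$. By Chebyshev's inequality and a Taylor expansion, under $P_h$,

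$$\sqrt{A_N}=\frac{\delta_N}{\sqrt{v_N}}-h\,\frac{\beta_0^2\,\delta_N\sqrt{k/N}}{2v_N^{3/2}}+O_P(1).$$

The limiting tail bounds for the $O_P(1)$ term do not depend on $h$. The coefficient of $h$ is bounded away from zero, since $\delta_N\sqrt{k/N}\asymp d\sqrt k/N\asymp1$. For a large fixed $h$, the distribution functions of $A_N$ under $P_0$ and $P_h$ therefore eventually differ by at least $\frac12$ in supremum norm.

An estimator that is consistent under $P_0$ approaches the $P_0$ distribution function under $P_h$ as well, by contiguity. It is therefore inconsistent under $P_h$. ∎
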